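# Timestamps Can Delay Bad News: Verifiability and Unraveling in Dynamic Disclosure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender privately obtains one piece of good or bad evidence about an evolving state and chooses when to disclose it. Evidence fades with age, and its date is verified upon disclosure with some probability. Suppose good evidence is always dated and a single-crossing condition holds, as it does in stationary environments and in the model of Kolb and Zhou (2026) with a nonabsorbing bad state. For every positive probability of dating bad evidence there is a unique D1 outcome. Raising that probability delays disclosure and leaves the receiver less informed in Blackwell's sense. No equilibrium of any dating technology dominates the limit in which bad evidence is never dated. In stationary environments, this limit is an equilibrium without any timestamps, and it approaches full and immediate disclosure as the sender becomes patient.

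## 1 Introduction

An inspection report about a changing situation is worth more to its reader if she knows when the inspection took place. This suggests that regulators, auditors and platforms should make dates as easy to verify as possible. But the party who holds the report decides when to release it, and what can be verified affects that decision. Does a receiver learn more when dates are verifiable?

Kolb and Zhou (2026), henceforth KZ, provide a framework for this question. A sender obtains hard evidence about a two-state Markov chain at a random time, and he wants the receiver's belief to be high. With timestamps there is a unique equilibrium, in which bad evidence is held until it is old enough to be harmless. Without timestamps there are many equilibria. In those that KZ construct, good evidence may be hoarded, and bad evidence is released in bursts or never. They conclude that timestamps can help with both kinds of evidence.

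I show that for bad evidence a standard equilibrium selection gives the opposite conclusion, at every discount rate. I let the date of bad evidence be verified with probability $\varepsilon$, so that $\varepsilon=1$ and $\varepsilon=0$ are the two regimes of KZ. The state process is general, subject to two assumptions: evidence fades with age, and the value of bad evidence crosses the value of silence once. Both hold in KZ's model when the bad state is not absorbing, and in the stationary environments defined below. There are four main findings.

First, when good evidence is dated, every $\varepsilon>0$ gives a unique outcome under the D1 criterion (Theorem 1). Bad evidence comes out in order of arrival, so the time of disclosure reveals its date. These outcomes are Blackwell ranked, and *the receiver is better informed the less often dates are verified* (Theorem 2). Full timestamps are the worst member of the family.

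The reason is that a timestamp insures the sender against suspicion. With a timestamp, he can wait another day and still prove how old his evidence is. Without one, a day's wait makes him look like a sender whose bad evidence is more recent, and that impression lasts. He therefore discloses sooner. The receiver loses nothing from the missing date, because she infers it.

Second, this force can restore unraveling. In stationary environments, and in KZ's model with a prior at or below the steady state, the delay vanishes as the discount rate and $\varepsilon$ go to zero (Theorem 3). This happens although the receiver never knows whether a silent sender has evidence, which is the friction that blocks unraveling in Dye (1985). With timestamps, patience has no effect on the delay.

Third, I determine exactly when KZ's no-timestamps game, with a nonabsorbing bad state, has an equilibrium that dominates their timestamps equilibrium (Theorem 4). It does if and only if the prior is at or below the threshold above which they show that good evidence must be delayed. A stationary prior always meets this condition.

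Fourth, dating good evidence and leaving bad evidence undated is an efficient design. No equilibrium of any dating technology dominates the resulting outcome, whether the technology is coarse, noisy, optional or lagged (Theorem 5).

These findings contradict none of KZ's theorems, whose welfare comparisons concern other equilibria. They do change the lesson for policy. In the selected outcomes, a timestamp on bad evidence tells the receiver nothing new and postpones disclosure.

Section 2 presents the model. Section 3 treats partial timestamps, Section 4 no timestamps, and Section 5 general technologies. Section 6 discusses the scope of the results. Proofs are in the Appendix.

### Related literature

Grossman (1981) and Milgrom (1981) establish unraveling. Dye (1985) and Jung and Kwon (1988) show that it fails when the sender may be uninformed. Withholding persists in the dynamic models of Acharya, DeMarzo and Kremer (2011) and Guttman, Kremer and Skrzypacz (2014). In the latter, the state is fixed and late disclosure is read more favorably. Here, late disclosure of bad evidence is read as a sign that it is recent. Rappoport (2025) studies when a receiver gains from early inspections of a sender who accumulates evidence.

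The closest work is KZ. I take from them the game, the auxiliary belief $p^\dagger$ and the timestamps benchmark. They also construct a first-in, first-out equilibrium for *good* evidence when the bad state is absorbing, in which timing reveals the date and disclosure is slower than with timestamps. My construction applies that idea to bad evidence, where its effect is reversed. Aghamolla and An (2021) and Kremer, Schreiber and Skrzypacz (2024) also find disclosures that lower the current belief about an evolving state, but inference about the age of disclosed evidence is not their mechanism.

The method comes from signaling theory. The differential equation for separation follows Riley (1979) and Mailath (1987), and delay serves as a signal as in Admati and Perry (1987). The D1 criterion is due to Banks and Sobel (1987) and Cho and Kreps (1987). Cho and Sobel (1990) and Ramey (1996) show that it selects separation under single crossing. Random verification plays a role similar to that of grades in Daley and Green (2014). Two features require new arguments here. The cost of signaling is the no-disclosure belief, which is endogenous. There is also no worst type to supply a boundary condition, since fresher bad evidence keeps arriving.

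Finally, Lichtig and Weksler (2023) show that more informative evidence benefits the receiver in a general class of static disclosure games. In Escudé (2024), limited verifiability benefits her by changing what the sender chooses to learn. Here the sender's information is fixed, and the benefit comes from timing.

## 2 Model

Time is continuous. A real-valued state $\theta_t$ with bounded second moments is observed by neither player. At a random date $\tau$, the sender privately obtains evidence $x\in\{G,B\}$. The date is independent of the state and has a continuous positive density on $[0,\infty)$. Let $N_t=\Pr(\tau>t)$, and let $f(\tau)$ be the joint density of arrival at $\tau$ and $x=B$, also continuous and positive. For $\tau\le t$, write
$$\phi_t=\mathbb E[\theta_t],\qquad g(t,\tau)=\mathbb E[\theta_t\mid\tau,G],\qquad b(t,\tau)=\mathbb E[\theta_t\mid\tau,B].$$

**Assumption 1 (Evidence fades).** The functions $\phi,g,b$ are continuous with values in $[0,1]$, and $b<\phi<g$. The function $g$ is strictly increasing in $\tau$. The function $b$ is $C^2$, with $b_\tau<0$ and with $b_\tau,b_{\tau\tau}$ bounded.

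Suppose that by time $t$ all good evidence has been disclosed, and bad evidence has been disclosed exactly when it arrived by $s$. The expected state given silence is then
$$p^\dagger(t,s)=\frac{N_t\phi_t+\int_s^t f(\tau)b(t,\tau)\,d\tau}{N_t+\int_s^t f(\tau)\,d\tau}.$$

**Assumption 2 (Single crossing).** For each $s$ there is $D_1(s)\in(s,\infty)$ such that, for $t\geq s$, $p^\dagger(t,s)-b(t,s)$ has the sign of $D_1(s)-t$.

Both assumptions are maintained. They hold in two leading cases.

**The two-state model.** This is KZ's model with a nonabsorbing bad state. The state switches from $0$ to $1$ at rate $\lambda_0>0$ and back at rate $\lambda_1>0$. The prior is $p_0\in(0,1)$, $\tau$ is exponential with rate $\mu$, and evidence reveals $\theta_\tau$. With $\Lambda=\lambda_0+\lambda_1$ and $p^*=\lambda_0/\Lambda$,
$$g(t,\tau)=p^*+(1-p^*)e^{-\Lambda(t-\tau)},\qquad b(t,\tau)=p^*-p^*e^{-\Lambda(t-\tau)}.$$
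KZ establish Assumption 2 in the proof of their Theorem 1.

**Stationary environments.** Here Assumption 1 holds, $\tau$ is exponential with rate $\mu$, and both $\phi$ and $\alpha=\Pr(B\mid\tau)$ are constant. The values $g$ and $b$ depend only on age, with $b=\phi-h(t-\tau)$ and $h(\infty)=0$. An example is a noisy pass/fail test of a sum of independent stationary Ornstein–Uhlenbeck processes. Assumption 2 is verified in Appendix A.5.

**Disclosure and verification.** The sender discloses at a date $\sigma\in[\tau,\infty]$ of his choice. The receiver then sees $x$. She also sees $\tau$ with probability $\gamma$ if $x=G$ and with probability $\varepsilon$ if $x=B$, according to an independent draw made after disclosure. Thus $\gamma=\varepsilon=1$ is *timestamps* and $\gamma=\varepsilon=0$ is *no timestamps*.

Let $\pi_t$ be the receiver's expectation of $\theta_t$, and let $p_t$ be its value given no disclosure by $t$. The sender maximizes $\mathbb E\int_0^\infty e^{-rt}\pi_t\,dt$, where $r>0$. Equilibrium means perfect Bayesian equilibrium, as in KZ, and mixed strategies are allowed.

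Define
$$A(t)=\int_0^te^{-ru}p_u\,du,\qquad C(t,\tau)=\int_t^\infty e^{-ru}b(u,\tau)\,du .$$
After an unverified disclosure of bad evidence at $t$, the receiver holds a belief about $\tau\in[0,t]$. The *perceived date* $s_t$ is the number for which $C(t,s_t)$ equals her expectation of $C(t,\tau)$. A sender with bad evidence from $\tau$, called type $\tau$, who discloses at $t\geq\tau$ gets
$$U(t,\tau)=A(t)+(1-\varepsilon)C(t,s_t)+\varepsilon C(t,\tau),\tag{1}$$
with $U(\infty,\tau)=A(\infty)$.

**Definition 1.** Let $L(t,\tau)=\max_{t'\ge\tau}U(t',\tau)-U(t,\tau)$. An equilibrium satisfies *D1* if, for every $t$, the belief after an unverified disclosure of bad evidence at $t$ is concentrated on the minimizers of $L(t,\cdot)$ over $[0,t]$. Limits of minimizing sequences count as minimizers.

In words, a disclosure is attributed to the types who need the least inducement to make it. The condition is vacuous when $\varepsilon=1$.

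**Definition 2.** One outcome is *at least as informative* as another if, at every $t$, its $\pi_t$ is a mean-preserving spread of the other's. It *dominates* the other if, in addition, the two distributions differ at some $t$.

## 3 Partial timestamps

Throughout this section good evidence is always dated: $\gamma=1$.

### 3.1 Equilibrium characterization

Suppose the receiver expects bad evidence disclosed at $t$ to have arrived at $c(t)$. By waiting an instant, type $c(t)$ earns the flow $p_t$ in place of $b(t,c(t))$. But unless his date is verified, his evidence is then believed to be fresher. Let
$$J(t,s)=\int_t^\infty e^{-r(u-t)}\,|b_\tau(u,s)|\,du$$
be the marginal cost of that inference. When the delay is positive, the two effects must balance:
$$p^\dagger(t,c(t))-b(t,c(t))=(1-\varepsilon)\,J(t,c(t))\,c'(t).\tag{2}$$
At $\varepsilon=1$ this is KZ's crossing condition. For $\varepsilon<1$ the right side is positive, so the sender discloses while disclosure still lowers the receiver's belief.

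**Theorem 1 (Unique outcome).** *Let $\gamma=1$. For each $\varepsilon\in[0,1]$ there is a continuous, strictly increasing, finite schedule $D_\varepsilon$ such that the following is an equilibrium outcome, denoted $\mathcal O_\varepsilon$: good evidence is disclosed on arrival, and bad evidence from $\tau$ is disclosed at $D_\varepsilon(\tau)$. Moreover:*

*(i) For $\varepsilon>0$, $\mathcal O_\varepsilon$ is the unique D1 outcome.*

*(ii) As $\varepsilon\downarrow0$, $D_\varepsilon\to D_0$ pointwise. The outcome $\mathcal O_0$ is supported by arbitrary off-path beliefs.*

When $\varepsilon=0$, the true date does not enter the sender's payoff, which leaves room for many equilibria. Any chance of verification makes older bad evidence cheaper to disclose, so it must come out first. A burst is then impossible under D1. A sender who spoke just before it would be taken for its oldest member, and every member would like that.

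### 3.2 Equilibrium properties

**Theorem 2 (Verification reduces information).** *Let $\gamma=1$.*

*(i) For every $r$, every $\varepsilon<1$ and every $\tau$, $D_\varepsilon(\tau)<D_1(\tau)$.*

*(ii) For $\varepsilon<1$, raising $\varepsilon$ or $r$ raises $D_\varepsilon(\tau)$, strictly unless disclosure is still immediate after the change. As $\varepsilon\uparrow1$ or $r\to\infty$, $D_\varepsilon(\tau)\to D_1(\tau)$.*

*(iii) If $\varepsilon<\varepsilon'\le1$, the receiver's information in $\mathcal O_{\varepsilon'}$ is at every date a garbling of her information in $\mathcal O_\varepsilon$, and $\mathcal O_\varepsilon$ dominates $\mathcal O_{\varepsilon'}$.*

By part (ii), a timestamp makes the sender behave as if he were infinitely impatient. By part (iii), the receiver weakly prefers less verification whatever her decision problem and discount rate.

The effect can be large. In a stationary environment, define
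$$y(a)=\frac{\int_0^a\alpha\mu e^{\mu u}h(u)\,du}{1+\int_0^a\alpha\mu e^{\mu u}\,du},\qquad H(a)=\int_0^\infty e^{-ru}h(a+u)\,du .$$
Here $y(a)=\phi-p^\dagger(t,t-a)$ is the penalty on silence when bad evidence younger than $a$ is withheld. The quantity $H(a)$ is the discounted damage done by bad evidence of age $a$.

**Theorem 3 (Unraveling).** *Let $\gamma=1$.*

*(i) In a stationary environment, $D_\varepsilon(\tau)=\tau+a_\varepsilon$. The timestamps delay $a_1>0$ solves $y=h$ and is independent of $r$. For $\varepsilon<1$, $a_\varepsilon$ is the unique solution in $(0,a_1)$ of*
$$y(a)=\varepsilon h(a)+(1-\varepsilon)\,rH(a).\tag{3}$$
*As $(\varepsilon,r)\to(0,0)$, $a_\varepsilon\to0$.*

*(ii) In the two-state model with $p_0\le p^*$, for every $\varepsilon<1$ and every $\tau$,*
$$D_\varepsilon(\tau)-\tau\le\frac{r+\varepsilon\Lambda}{(1-\varepsilon)\mu\lambda_1}.$$

With timestamps, the penalty on silence must match the current damage from disclosure. Without them, it need only match the discounted average damage $rH$. Damage fades, whereas suspicion of a silent sender is renewed for as long as he stays silent. A small stock of hidden evidence therefore suffices to make a patient sender speak.

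For example, let $\lambda_0=\lambda_1=1$, $\mu=p_0=1/2$ and $r=0.05$. The delay is about $1.16$ when bad evidence is dated and about $0.09$ when it is not.

## 4 No timestamps

If good evidence is also undated, the sender may be tempted to hold it and present it later as fresh. In the leading cases, this temptation is the only obstacle to dispensing with timestamps.

**Theorem 4 (When timestamps are dominated).** *Consider a stationary environment, or the two-state model with*
$$p_0\le\frac{\lambda_0+r}{\lambda_0+\lambda_1+r}.\tag{4}$$
*Then $\mathcal O_\varepsilon$ is an equilibrium outcome for all $\gamma,\varepsilon\in[0,1]$. For $\varepsilon>0$, it is the only D1 outcome in which good evidence is disclosed on arrival. In particular, the no-timestamps game has an equilibrium that dominates the timestamps equilibrium.*

*Conversely, if (4) fails in the two-state model, no equilibrium of the no-timestamps game is at least as informative as the timestamps equilibrium.*

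KZ favor *age-independent* strategies, which condition only on calendar time and content, because the date is payoff irrelevant without timestamps. Theorem 4 shows that, among equilibria with immediate disclosure of good evidence, a vanishing chance of verification together with D1 selects an age-dependent outcome.

For a patient sender, the welfare reversal does not depend on this selection, nor on evidence being binary. Consider a stationary environment with finitely many grades of evidence, whose probabilities do not depend on $\tau$. Grade $x$ of age $a$ has value $\phi+h_x(a)$ if it is good and $\phi-h_x(a)$ if it is bad, where $h_x$ is continuous and strictly decreasing to zero. Following KZ, call off-path beliefs *neutral* if the receiver conditions only on the sender's holding the disclosed grade.

**Proposition 1.** *In this environment, fix any sufficiently small $\Delta>0$. For all sufficiently small $r$, the no-timestamps game has an age-independent equilibrium with neutral beliefs in which good grades are disclosed on arrival and bad grades at the next multiple of $\Delta$. A receiver with quadratic loss and a fixed discount rate strictly prefers it to every timestamps equilibrium.*

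These are the bursts that KZ construct for an impatient sender. With a patient sender they can be frequent enough to approximate full disclosure.

## 5 Other dating technologies

A designer could certify only the month of the evidence, add noise to its date, publish the date with a lag, or offer the sender a menu of certificates.

A *dating technology* is any rule determining what the receiver learns about $\tau$ at or after disclosure. It may depend on $x$, $\tau$, $\sigma$, the sender's choices, and random draws unrelated to the state. Three features of the game are retained:

- The receiver sees nothing before disclosure.
- She sees $x$ upon disclosure.
- The sender may disclose at any date from $\tau$ onward, or never.

**Theorem 5 (Efficiency).** *If an equilibrium of any dating technology is at least as informative as $\mathcal O_0$, then it has the same disclosure time and, at each date, the same belief as $\mathcal O_0$, almost surely. Hence no such equilibrium dominates $\mathcal O_0$.*

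The idea is that a more informative outcome must make silence weakly more attractive at every date. But $\mathcal O_0$ already leaves the holder of bad evidence no gain from speaking, relative to what he can guarantee by waiting. Getting some bad evidence out sooner requires pooling it with older evidence, which must then be held back.

The outcome $\mathcal O_0$ can also be implemented by a rule that ignores content. Let the sender prove any true statement "$\tau\ge s$", so that he can show that evidence is fresh but not that it is old. The receiver assigns date $s$ to good evidence with such a certificate. She assigns date $\max\{s,c_0(t)\}$ to bad evidence disclosed at $t$, where $c_0(t)$ is the date she would infer in $\mathcal O_0$. Good evidence is then effectively dated, and certificates never help bad evidence. So $\mathcal O_0$ is an equilibrium outcome.

## 6 Discussion

**Welfare.** As KZ observe, $\mathbb E\pi_t=\phi_t$, so the sender is indifferent ex ante among all equilibria. The improvements in Theorems 2 and 4 are therefore ex ante Pareto improvements. Theorem 5 says that $\mathcal O_0$ is undominated. It does not say that $\mathcal O_0$ is best for each receiver, who may wish to trade information at one date for information at another.

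**Modeling assumptions.** As in KZ, evidence arrives once. This matters because disclosure ends the suspicion attached to silence. Uniqueness uses D1 and a positive verification probability. When good evidence is not always dated, I prove uniqueness only among equilibria in which it is disclosed on arrival. Other equilibria of the no-timestamps game, including those of KZ, can be worse for the receiver than timestamps.

## Appendix A. Proofs

### A.1 Preliminaries

Let $n(t,s)$ be the denominator of $p^\dagger(t,s)$. Direct differentiation gives
$$\partial_s\big[n\,(p^\dagger-b)\big]=-n\,b_\tau>0,\qquad \partial_sp^\dagger=f(s)(p^\dagger-b)/n .$$
This yields the following property.

**(P)** If $s\le t\le D_1(s)$, then $t<D_1(s')$ for all $s'\in(s,t]$, and both $p^\dagger(t,\cdot)$ and $p^\dagger(t,\cdot)-b(t,\cdot)$ are increasing on $[s,t]$.

In particular, $D_1$ is strictly increasing. It is continuous because the strict signs in Assumption 2 persist under small changes in $s$.

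For $\varepsilon<1$ and $0\le s\le t$, define
$$F(t,s)=\frac{(p^\dagger(t,s)-b(t,s))^+}{(1-\varepsilon)J(t,s)} .$$
Extend $F$ to $s\in\mathbb R$ by projecting $s$ onto $[0,t]$. On each strip $[0,T]\times\mathbb R$, $F$ is continuous, bounded and Lipschitz in $s$. Note also that $\partial_tC=-e^{-rt}b$ and $\partial_sC=-e^{-rt}J$.

Write $\underline c'$ and $\overline c'$ for the lower and upper right Dini derivatives of $c$. A continuous function whose lower right derivative is nonnegative on an interval is nondecreasing there.

Let $m_t$ be the sender's expectation of $\theta_t$. It equals $\phi_t$ before evidence arrives, and $g(t,\tau)$ or $b(t,\tau)$ afterward. On path, $\pi_t$ is the receiver's conditional expectation of $m_t$.

### A.2 Cutoff paths

Fix $\varepsilon<1$. A *cutoff path* is a continuous nondecreasing function $c$ such that $0\le c(t)\le t\le D_1(c(t))$ for all $t$, and
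$$\underline c'(t)\ge F(t,c(t))\quad\text{whenever }c(t)>0,\tag{5}$$
$$\overline c'(t)\le F(t,c(t))\quad\text{whenever }c(t)<t.\tag{6}$$

**Lemma 1 (Comparison).** *If $c$ is a cutoff path and $\tilde c$ is a continuous function with $0\le\tilde c(t)\le t$ that satisfies (5), then $\tilde c\le c$.*

*Proof.* For $s\in[c(t),t]$, let
$$\Psi_\varepsilon(t,s)=b+JF=p^\dagger+\tfrac{\varepsilon}{1-\varepsilon}(p^\dagger-b).$$
By (P), this is increasing in $s$. Let $V(t)=C(t,c(t))-C(t,\tilde c(t))$. If $V(t)>0$, then $0\le c(t)<\tilde c(t)\le t$, so (6) applies to $c$ and (5) to $\tilde c$. Therefore
$$\underline V'(t)\ge e^{-rt}\big[\Psi_\varepsilon(t,\tilde c(t))-\Psi_\varepsilon(t,c(t))\big]\ge0 .$$
Once positive, $V$ can never decrease. But $|V(t)|\le e^{-rt}/r\to0$. Hence $V\le0$. ∎

**Lemma 2.** *There is exactly one cutoff path, $c_\varepsilon$. It is locally Lipschitz, unbounded, and strictly increasing once positive. It satisfies $t<D_1(c_\varepsilon(t))$ for all $t$.*

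*Proof.* Uniqueness follows from Lemma 1. For existence, let $\Phi(\cdot\,;T,s)$ solve $\dot z=F(t,z)$ with $z(T)=s$. Set
$$z(t)=\inf_{T\ge t}\Phi(t;T,T),\qquad c(t)=\max\{z(t),0\}.$$
Taking $T=t$ shows that $c(t)\le t$.

For $T\geq t$, let $\hat s$ be the projection of $\Phi(t;T,T)$ onto $[0,t]$. If $t\ge D_1(\hat s)$, then $\Phi(t;T,T)<t$ and the solution is constant after $t$. It then cannot equal $T$ at $T$. Hence $t<D_1(\hat s)$. So these solutions are positive from time $D_1(0)$ on, and $z$ is finite. Passing to the infimum gives $t\le D_1(c(t))$.

The flow is continuous and increasing in its initial value. Thus for $t<t'$,
$$z(t)=\min\Big\{\Phi(t;t',z(t')),\ \min_{T\in[t,t']}\Phi(t;T,T)\Big\}.\tag{7}$$
If $k$ bounds $F$ up to time $t'$, then (7) and $z(t')\le t'$ give $0\le z(t')-z(t)\le(k+1)(t'-t)$. Equation (7) also gives $z(t')\ge\Phi(t';t,z(t))$, which implies (5). If $z(t)<t$, the second term in (7) exceeds $z(t)$ for $t'$ near $t$. Then $z(t')=\Phi(t';t,z(t))$, which implies (6). So $c$ is a locally Lipschitz cutoff path.

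Suppose $t_0=D_1(c(t_0))$. Then $c(t_0)<t_0$, and $F(t,c(t_0))=0$ for $t\ge t_0$. By (6) and Gronwall's inequality, $c$ is constant just after $t_0$. This contradicts $t\le D_1(c(t))$. So $t<D_1(c(t))$ always, $F(t,c(t))>0$, and (5) gives strict monotonicity. Finally, $t\le D_1(c(t))$ forces $c$ to be unbounded. ∎

For $\varepsilon<1$, define $D_\varepsilon(\tau)=\max\{t:c_\varepsilon(t)=\tau\}$. By Lemma 2, it is continuous and strictly increasing, and
$$\tau\le D_\varepsilon(\tau)<D_1(\tau).\tag{8}$$
Let $c_1$ be the inverse of $D_1$, with $c_1=0$ before $D_1(0)$.

### A.3 Proof of Theorem 1

I first show that good evidence is disclosed on arrival. I then show that D1 forces the schedule $D_\varepsilon$, verify the equilibrium, and take the limit.

**Lemma 3.** *If $\gamma=1$, then in every equilibrium good evidence is almost surely disclosed on arrival.*

*Proof.* Let $Z(t)=\int_t^\infty e^{-ru}(p_u-g(u,0))\,du$, with $Z(\infty)=0$. The set $I=\{t:Z(t)>\min_{[t,\infty]}Z\}$ is relatively open in $[0,\infty)$. If a sender with good evidence from $\tau\in(0,t]$ optimally discloses at $\sigma>t$, then
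$$\int_t^\sigma e^{-ru}(p_u-g(u,\tau))\,du\ge0,\tag{9}$$
so $Z(t)>Z(\sigma)$. Hence at any $t\notin I$, and trivially at $t=0$, good evidence is withheld with probability zero. It suffices to show that $I$ is empty.

Suppose $I$ has a component with endpoints $t_1<t_2\le\infty$. For $t\in(t_1,t_2)$, a minimizer of $Z$ on $[t,\infty]$ lies outside $I$, hence in $[t_2,\infty]$. Since $t_2\notin I$, it follows that $Z(t)>Z(t_2)$.

*Case $t_2=\infty$.* After $t_1$ we have $Z>0$, so permanent silence is strictly better than disclosing bad evidence. At $t>t_1$, the silent senders thus consist of the uninformed, some holders of bad evidence from before $t_1$, all holders of bad evidence from $(t_1,t]$, and some holders of good evidence from $(t_1,t]$. Evidence from any given date has average value $\phi_t$. Hence $p_t\le\phi_t<g(t,0)$ for all $t>t_1$, which contradicts $Z>0$.

*Case $t_2<\infty$.* Let $\bar s$ be the least $s\in[0,t_2]$ such that $p_u\le g(u,\min\{s,u\})$ for all $u\in[t_1,t_2]$. It exists because $s=t_2$ qualifies and the condition is closed. It is positive because $Z(t)>Z(t_2)$ on $(t_1,t_2)$.

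Good evidence held in $[t_1,t_2]$ is almost surely disclosed by $t_2$. By (9), good evidence with $\tau>\bar s$ is therefore not withheld in this interval. So at $u\in[t_1,t_2]$, almost every silent sender has $m_u\le g(u,\min\{\bar s,u\})$. The uninformed have conditional probability at least $N_{t_2}$. Therefore
$$p_u\le g(u,\min\{\bar s,u\})-N_{t_2}\min_{v\in[t_1,t_2]}\big(g(v,0)-\phi_v\big).$$
By uniform continuity of $g$ on compact sets, some $s<\bar s$ also qualifies, a contradiction. ∎

**Lemma 4.** *Let $\varepsilon>0$ and let $\gamma$ be arbitrary. In any D1 equilibrium in which good evidence is disclosed on arrival, bad evidence is almost surely disclosed at $D_\varepsilon(\tau)$.*

*Proof.* **Step 1: Older evidence comes first.** For $\tau<\tau'\le t<t'\le\infty$, equation (1) gives
$$[U(t',\tau')-U(t,\tau')]-[U(t',\tau)-U(t,\tau)]=\varepsilon\int_t^{t'}e^{-ru}\big(b(u,\tau)-b(u,\tau')\big)du>0.\tag{10}$$
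So every optimal time of $\tau$ is at most every optimal time of $\tau'$. All but countably many types therefore have a unique optimal time. Choose an optimal time $D(\tau)$ for every type. The function $D$ is nondecreasing.

Let $c(t)$ be the length of the interval $\{\tau:D(\tau)\le t\}$. Then $c$ is nondecreasing and right-continuous, $c(t)\le t$, and $p_t=p^\dagger(t,c(t))$. Set $c(0-)=0$.

**Step 2: If $\varepsilon<1$, then $c$ is continuous and $s_t=c(t)$.** If $\tau<\tau'<c(t-)$, then $D(\tau')<t$, and (10) gives
$$L(t,\tau)\ge U(D(\tau'),\tau)-U(t,\tau)>L(t,\tau').$$
If $c(t)<\tau<\tau'\le t$, then $D(\tau)>t$, and (10) gives
$$L(t,\tau')\ge U(D(\tau),\tau')-U(t,\tau')>L(t,\tau).$$
So all minimizers of $L(t,\cdot)$ lie in $[c(t-),c(t)]$. By D1, so does $s_t$.

Suppose $c(t-)<c(t)$. The types in between all disclose at $t$, and Bayes' rule gives $s_t>c(t-)$. But $s_{t'}\to c(t-)$ as $t'\uparrow t$, so each of them gains by disclosing slightly earlier. Hence $c$ is continuous and $s_t=c(t)$. It follows that $c(D(\tau))=\tau$ whenever $D(\tau)<\infty$.

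**Step 3: $t\le D_1(c(t))$ for all $t$.** Suppose $t_0>D_1(\tau_0)$, where $\tau_0=c(t_0)$. Take $\tau\in(\tau_0,t_0)$, so that $D(\tau)>t_0$. By Step 2, or directly if $\varepsilon=1$, this type earns $A(D(\tau))+C(D(\tau),\tau)$. He would earn at least $A(t_0)+C(t_0,\tau)$ by disclosing at $t_0$. Therefore
$$\int_{t_0}^{D(\tau)}e^{-ru}\big(p_u-b(u,\tau)\big)du\ge0 .$$
As $\tau\downarrow\tau_0$, $D(\tau)$ tends to $t_1=\inf\{t:c(t)>\tau_0\}\in[t_0,\infty]$. If $t_1>t_0$, the integral has a negative limit, since $p_u=p^\dagger(u,\tau_0)<b(u,\tau_0)$ on $[t_0,t_1)$. If $t_1=t_0$, the integrand is negative for $\tau$ near $\tau_0$, by right-continuity of $p$. Both cases are contradictions.

It follows that $t>D_1(\tau)$ implies $c(t)>\tau$. So $D\le D_1$.

**Step 4: The case $\varepsilon=1$.** Let $t=D(\tau)$. Type $\tau$ and all types in $(\tau,c(t))$ disclose at $t$. For each such type $\tau'$, a short delay is unprofitable only if $p_t\le b(t,\tau')$. Hence $p^\dagger(t,c(t))\le b(t,c(t))$, and $t\ge D_1(c(t))\ge D_1(\tau)$. So $D=D_1$.

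**Step 5: The case $\varepsilon<1$.** Suppose $c=\tau_0>0$ on $[t_0,t_1]$, where $t_0<t_1$ and $t_0$ is the first time $c$ reaches $\tau_0$. As $\tau\uparrow\tau_0$, we have $D(\tau)\to t_0$. The gain to type $\tau$ from switching to $t_1$ tends to
$$\int_{t_0}^{t_1}e^{-ru}\big(p^\dagger(u,\tau_0)-b(u,\tau_0)\big)du,$$
which is positive by Step 3, a contradiction. So $c$ is strictly increasing once positive, and $D(c(t))=t$ whenever $c(t)>0$.

If $c(t)>0$, type $c(t)$ weakly prefers $t$ to any $t'>t$:
$$\int_t^{t'}e^{-ru}\big(p_u-b(u,c(t))\big)du\le(1-\varepsilon)\big[C(t',c(t))-C(t',c(t'))\big].$$
Dividing by $t'-t$ and letting $t'\downarrow t$ gives (5).

If $c(t)<t$, then either $c$ vanishes just after $t$, and (6) is trivial, or $0<c(t')\le t$ for $t'$ just above $t$. In the latter case, type $c(t')$ weakly prefers $t'$ to $t$:
$$\int_t^{t'}e^{-ru}\big(p_u-b(u,c(t'))\big)du\ge(1-\varepsilon)\big[C(t,c(t))-C(t,c(t'))\big].$$
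This gives (6). So $c$ is a cutoff path, and $c=c_\varepsilon$ by Lemma 2. ∎

**Verification.** Let the sender disclose good evidence whenever he holds it, and bad evidence whenever he holds it at or after $D_\varepsilon(\tau)$. Write $c=c_\varepsilon$. Let the receiver attribute unverified bad evidence disclosed at $t$ to date $c(t)$. These beliefs obey Bayes' rule, and $p_t=p^\dagger(t,c(t))\le\phi_t<g(t,\tau)$. So disclosing good evidence at once is optimal.

If $\varepsilon=1$, then $p_t>b(t,0)$ before $D_1(0)$ and $p_t=b(t,c(t))$ afterward. So $p_t-b(t,\tau)$ has the sign of $D_1(\tau)-t$, and the strategy is optimal.

If $\varepsilon<1$, then $U(\cdot,\tau)$ is locally Lipschitz and continuous at infinity. Almost everywhere,
$$e^{rt}\partial_tU(t,\tau)=(1-\varepsilon)J(t,c(t))\big[F(t,c(t))-c'(t)\big]+\varepsilon\big[b(t,c(t))-b(t,\tau)\big].\tag{11}$$
For $\tau<t<D_\varepsilon(\tau)$ we have $c(t)\le\tau<t$, so both terms are nonnegative, using (6). For $t>D_\varepsilon(\tau)$ we have $c(t)>\tau$, so both are nonpositive, using (5). The strategy is therefore optimal at every history.

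For $\varepsilon\in(0,1)$, the inequalities in Step 2 show that $c(t)$ is the only minimizer of $L(t,\cdot)$, so D1 holds. Together with Lemmas 3 and 4, this proves existence and part (i).

**Part (ii).** The only off-path dates for bad evidence precede $D_0(0)$. There the construction uses the most favorable belief, $\tau=0$. Any other belief only makes these deviations less attractive.

Since $F$ increases with $\varepsilon$, Lemma 1 gives $c_\varepsilon\le c_0$. Let $V(t)=C(t,c_\varepsilon(t))-C(t,c_0(t))\geq 0$. Wherever $V>0$, the calculation in Lemma 1 gives
$$\underline V'(t)\ge e^{-rt}\big[\Psi_0(t,c_0(t))-\Psi_\varepsilon(t,c_\varepsilon(t))\big]\ge-e^{-rt}\tfrac{\varepsilon}{1-\varepsilon}.$$
Integrating up to the next zero of $V$, or to infinity, yields $V(t)\le\varepsilon/((1-\varepsilon)r)$. Hence $c_\varepsilon\to c_0$ pointwise.

If $t>D_0(\tau)$, then $c_0(t)>\tau$. For small $\varepsilon$ we then have $c_\varepsilon(t)>\tau$, and so $D_0(\tau)\le D_\varepsilon(\tau)<t$. ∎

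### A.4 Proof of Theorem 2

Part (i) is (8).

For part (ii), let tildes denote objects after an increase in $\varepsilon$ or $r$, with $\tilde\varepsilon<1$. Since $J$ is strictly decreasing in $r$, we have $\tilde F\ge F$, strictly where $F>0$. Lemma 1 gives $\tilde c\le c$, so $\tilde D\ge D$.

Suppose $\tilde D(\tau)=D(\tau)=t>\tau$. Then $c(t)=\tilde c(t)=\tau$ and
$$\overline c'(t)\le F(t,\tau)<\tilde F(t,\tau)\le\underline{\tilde c}'(t).$$
The last inequality holds even if $\tau=0$, because (5) holds to the right of $t$ and $\tilde F$ is continuous. This contradicts $\tilde c\le c$.

For the limits, suppose $D_\varepsilon(\tau)\le t<t'<D_1(\tau)$ along a sequence with $\varepsilon\uparrow1$ or $r\to\infty$. On the compact set $\{(u,s):t\le u\le t',\ \tau\le s\le u\}$, $p^\dagger-b$ is positive by (P). Also $J\le\sup|b_\tau|/r$. So $F\to\infty$ uniformly on this set, and (5) eventually gives $c_\varepsilon(t')>t'$, a contradiction.

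For part (iii), the receiver in $\mathcal O_\varepsilon$ learns $(x,\tau)$ exactly at disclosure, which occurs no later than in $\mathcal O_{\varepsilon'}$. She can therefore simulate the history of $\mathcal O_{\varepsilon'}$.

Some type has $D_{\varepsilon'}(\tau)>\tau$. Otherwise $p=\phi>b$, and permanent silence would be better than disclosure. For this type, $D_\varepsilon(\tau)<D_{\varepsilon'}(\tau)$ by parts (i) and (ii). At any date in between, $c_\varepsilon(t)>c_{\varepsilon'}(t)$. An interval of types with distinct values is then separated in $\mathcal O_\varepsilon$ and pooled in $\mathcal O_{\varepsilon'}$. So $\pi_t$ has strictly larger variance in $\mathcal O_\varepsilon$. ∎

### A.5 Proof of Theorem 3

(i) We have $p^\dagger(t,s)-b(t,s)=h(a)-y(a)$, where $a=t-s$. With $w(u)=\alpha\mu e^{\mu u}$, this has the sign of
$$h(a)+\int_0^aw(u)\big(h(a)-h(u)\big)du .$$
This expression is positive at $a=0$ and has derivative $h'(a)(1+\int_0^aw)<0$. It is eventually negative because $h(\infty)=0$. So it has a unique zero $a_1$, and Assumption 2 holds with $D_1(s)=s+a_1$. Since $y'=w(h-y)/(1+\int_0^aw)$, $y$ increases strictly on $[0,a_1]$ from $y(0)=0$.

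For $\varepsilon<1$, the right side of (3) is positive, decreasing and less than $h(a)$. So (3) has a unique root $a_\varepsilon\in(0,a_1)$. Integration by parts gives $J=h-rH$, so (3) says that $F(t,t-a_\varepsilon)=1$. Hence $(t-a_\varepsilon)^+$ is the cutoff path.

Finally, $y(a_\varepsilon)\le\varepsilon h(0)+rH(0)$. This tends to zero with $(\varepsilon,r)$ because $h(\infty)=0$. So $a_\varepsilon\to0$.

(ii) Let $a=t-s$ and $h=p^*-b(t,s)$. Then $J(t,s)=\Lambda h/(\Lambda+r)$. Since $\phi\le p^*$ at all dates,
$$n(p^\dagger-b)\le N_th,\qquad n\ge N_t\big(1+\mu(1-p^*)a\big).$$
Therefore
$$F(t,t-a)\le\frac{\Lambda+r}{(1-\varepsilon)(\Lambda+\mu\lambda_1a)}.$$
The right side equals $1$ when $a$ is the stated bound $\bar a$. So $(t-\bar a)^+$ satisfies (5), and Lemma 1 gives $c_\varepsilon(t)\ge t-\bar a$. ∎

### A.6 Proof of Theorem 4

Let the receiver regard unverified good evidence as fresh, as Bayes' rule requires. In both leading cases,
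$$\Gamma=r\int_0^\infty e^{-ra}g(t+a,t)\,da$$
does not depend on $t$. The payoff from disclosing good evidence at $t$ has derivative
$$e^{-rt}\big[p_t-\gamma g(t,\tau)-(1-\gamma)\Gamma\big].$$
Since $p_t\le\phi_t<g(t,\tau)$, this is nonpositive if $\phi_t\le\Gamma$ for all $t$.

In a stationary environment, $\Gamma>\phi$. In the two-state model, $\Gamma=(\lambda_0+r)/(\Lambda+r)>p^*$ and $\phi_t$ lies between $p_0$ and $p^*$, so (4) suffices. Incentives for bad evidence do not depend on $\gamma$. Uniqueness follows from Lemma 4, and dominance from Theorem 2.

The converse uses the next lemma. A superscript $\varepsilon$ denotes objects in $\mathcal O_\varepsilon$.

**Lemma 5.** *Take any equilibrium of any dating technology. If $\pi_t$ is a mean-preserving spread of $\pi^\varepsilon_t$, then good evidence is withheld at $t$ with probability zero. If $\varepsilon<1$, then also $p_t\ge p^\varepsilon_t$.*

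*Proof.* Let $k=\max\{p_t,\,b(t,c_\varepsilon(t))\}$. By Jensen's inequality,
$$\mathbb E(\pi_t-k)^+\le\mathbb E[(m_t-k)^+;\sigma\le t].$$
No evidence worth more than $k$ is withheld in $\mathcal O_\varepsilon$, so
$$\mathbb E(\pi_t^\varepsilon-k)^+=\mathbb E[(m_t-k)^+;\tau\le t]+\Pr(\sigma^\varepsilon>t)(p^\varepsilon_t-k)^+ .$$
The hypothesis therefore implies
$$\mathbb E[(m_t-k)^+;\tau\le t<\sigma]+\Pr(\sigma^\varepsilon>t)(p_t^\varepsilon-k)^+\le0 .$$
So withheld evidence is almost surely worth at most $k$, and $p_t^\varepsilon\le k$.

If $k>\phi_t$, then $k=p_t$, yet the average value of silent senders is strictly below $k$. This is impossible. Hence $k\le\phi_t$, and no good evidence is withheld. If $\varepsilon<1$, Lemma 2 gives $b(t,c_\varepsilon(t))<p^\varepsilon_t\le k$, so $k=p_t$. ∎

Proposition 3 of KZ states that if (4) fails, then in every no-timestamps equilibrium there are dates $t>0$ at which good evidence is withheld with positive probability. Lemma 5 with $\varepsilon=1$ completes the proof. ∎

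### A.7 Proof of Proposition 1

Measure flow payoffs relative to $\phi$. At time $s<\Delta$ after a burst, or after date $0$, the no-disclosure belief is $\phi-y(s)$. Here $y$ is defined as in Section 3.2, with each integral summed over bad grades. It is independent of $r$, positive for $s>0$, and tends to zero with $s$. Since $p_t\le\phi$, immediate disclosure of good grades is optimal, as in A.6.

Fix a bad grade and drop its subscript. Under neutral beliefs, disclosure $s\in(0,\Delta]$ after a burst yields $-\bar H(s)$. Here $\bar H(s)$ is the mean of $H(a)$ under the density proportional to $e^{\mu a}$ on $[0,s]$. At $s=\Delta$ this agrees with Bayes' rule.

*Waiting for the burst.* For small $\Delta$ and $r$, we have $-H'=h-rH\ge h(0)/2$ on $[0,\Delta]$. Hence
$$-\bar H'(s)=\frac{e^{\mu s}}{\int_0^se^{\mu a}da}\big(\bar H(s)-H(s)\big)\ge\frac{\bar H(s)-H(s)}{s}\ge\frac{h(0)e^{-\mu s}}4 .$$
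For small $\Delta$ this exceeds $y(s)$. So the marginal gain from waiting, $-y+r\bar H-\bar H'$, is positive between bursts.

*Joining the burst.* Postponing by one period is unprofitable if
$$\int_0^\Delta e^{-rs}y(s)\,ds\ge(1-e^{-r\Delta})\bar H(\Delta).$$
As $r\to0$, the left side has a positive limit, and the right side is at most $\Delta\,rH(0)\to0$. By periodicity, longer postponements are then unprofitable too. There are finitely many grades, so the profile is an equilibrium for small $r$.

*Welfare.* With discount rate $\rho>0$, the receiver's loss in excess of full disclosure is $\int_0^\infty e^{-\rho t}\,\mathbb E(m_t-\pi_t)^2dt$. In the burst outcome, evidence is withheld at any date with probability at most $\mu\Delta$, and the date of disclosed evidence is known to within $\Delta$. So the excess loss vanishes with $\Delta$.

Under any strategy, $|p_t-\phi|\le(1-e^{-\mu t})\max_xh_x(0)$. So there is $t_0>0$, independent of $r$, before which $p_t$ exceeds the value of all bad evidence by a fixed margin. With timestamps, no bad evidence is disclosed before $t_0$. The excess loss is therefore bounded below by a positive constant independent of $r$. ∎

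### A.8 Proof of Theorem 5

Write $c=c_0$. By Lemma 5, good evidence is almost surely disclosed on arrival, and $p_t\ge p^0_t$ for all $t$.

**Step 1: A participation constraint.** Let $T(t)=\inf\{u\ge t:c(u)=u\}$, possibly infinite. A sender about to disclose bad evidence at $t$ could instead wait until $T=T(t)$. At worst, his evidence is then believed to be fresh. With $C(\infty,\cdot)=0$, this deviation yields at least
$$\int_t^Te^{-ru}p^0_u\,du+C(T,T)\ge C(t,c(t)).$$
The inequality follows from (6) and (11) with $\varepsilon=0$, since $c(u)<u$ on $(t,T)$.

From $\sigma$ on, the receiver knows $\sigma$ and $x$. By iterated expectations, the equilibrium continuation payoff given $(B,\sigma)$ is $\mathbb E[C(\sigma,\tau)\mid B,\sigma]$. Therefore
$$\mathbb E[C(\sigma,\tau)\mid B,\sigma]\ge C(\sigma,c(\sigma))\quad\text{on }\{\sigma<\infty\}.\tag{12}$$

Fix a horizon $\bar T$. Let $\zeta(s)=-e^{-ks}$, with $k$ so large that $\zeta'(s)/J(u,s)$ is decreasing in $s$ for $s\le u\le\bar T$. Such a $k$ exists because $J_s/J$ is bounded there. For $s,\tau\in[0,u]$,
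$$\zeta(\tau)-\zeta(s)\le\frac{\zeta'(s)}{J(u,s)}\int_s^\tau J(u,v)\,dv=\frac{e^{ru}\zeta'(s)}{J(u,s)}\big[C(u,s)-C(u,\tau)\big].$$
Taking $u=\sigma$ and $s=c(\sigma)$, (12) gives
$$\mathbb E[\zeta(\tau);B,\sigma\le t]\le\mathbb E[\zeta(c(\sigma));B,\sigma\le t],\qquad t\le\bar T.\tag{13}$$
In $\mathcal O_0$, (13) holds with equality, because $c(\sigma^0)=\tau$.

**Step 2: The distance between the outcomes.** Define
$$\xi_t=\mathbf 1_{\{x=B\}}\big(\mathbf 1_{\{\sigma\le t\}}-\mathbf 1_{\{\tau\le c(t)\}}\big),\qquad M(t)=\mathbb E\xi_t,\qquad E(t)=\mathbb E\big[(\zeta(\tau)-\zeta(c(t)))\,\xi_t\big].$$
We have $\xi_t=1$ only if $\tau>c(t)$, and $\xi_t=-1$ only if $\tau\le c(t)$. So the integrand in $E(t)$ is nonnegative. Subtract from (13) its counterpart for $\mathcal O_0$ and integrate by parts:
$$E(t)\le\int_{[0,t]}\zeta(c(u))\,dM(u)-\zeta(c(t))M(t)=-\int_0^tM(u)\,d\zeta(c(u)).\tag{14}$$

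**Step 3: The distance is zero.** The two pools of silent senders differ only in bad evidence. Since $p_t\ge p_t^0$,
$$0\le\mathbb E[m_t-p^0_t;\sigma>t]-\mathbb E[m_t-p_t^0;\sigma^0>t]=\mathbb E\big[(p_t^0-b(t,\tau))\,\xi_t\big].$$
Up to the horizon $\bar T$, the ratio $|b_\tau|/\zeta'$ is bounded by some constant $K$. Hence
$$0\le\big(p_t^0-b(t,c(t))\big)M(t)+KE(t).$$
By Lemma 2, $p_t^0-b(t,c(t))$ is continuous and positive, and $\zeta\circ c$ is nondecreasing and Lipschitz on $[0,\bar T]$. Substituting in (14) gives $E(t)\le K'\int_0^tE(u)\,du$ for some constant $K'$. As $E$ is bounded and nonnegative, Gronwall's inequality yields $E=0$.

Since $\tau$ is atomless, $\xi_t=0$ almost surely for each $t\le\bar T$. The horizon was arbitrary, so $\sigma=\sigma^0$ almost surely.

Because $\mathcal O_0$ reveals $(x,\tau)$ at disclosure, $\pi_t$ is now a conditional expectation of $\pi_t^0$. By hypothesis, it is also a mean-preserving spread of $\pi^0_t$. The two therefore have equal second moments, and $\pi_t=\pi_t^0$ almost surely. ∎
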